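# On the Worst-Case Gain of Inter-Session Network Coding in Symmetric Wireless Networks Exploiting Broadcast

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-layer designs for wireless multicast usually code only within each session. We determine how much throughput this restriction can cost in networks with lossless broadcast links, symmetric link rates and primary interference. The largest gain of unrestricted coding over optimally scheduled intra-session coding on $n$ nodes is $n^{1/2\pm o(1)}$. In undirected wired networks, by contrast, the gain is $O(\log n)$. For the lower bound we construct unit-rate networks in which a linear code gives every session rate $1/4$, while codes that mix at most $q$ sessions per packet have common rate at most $q\,n^{-1/2+o(1)}$. The upper bound is $O(\min\{K,\kappa,\sqrt n\}\log n)$, where $K$ is the largest hyperarc size and $\kappa$ the largest session size. It covers nonlinear codes and arbitrary symmetric rates. The gain is $O(\log n)$ without broadcast, and also for nodes in the plane whose link rates are a nonincreasing function of distance. Finally, in every unit-rate network the gain equals, within a factor $O(\log^3 n)$, the largest storage saving of a code held by a subset of the nodes.**

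***Index Terms*—Wireless networks, broadcast advantage, inter-session network coding, capacity region, primary interference, locally decodable codes.**

## I. Introduction

THE combination of wireless broadcast and network coding underlies many cross-layer designs for multicast, see, e.g., [1]–[3]. These designs code only across packets of the same session. The resulting rate region $\Lambda$ is described by flow constraints, and it is the benchmark against which schedulers are measured. In particular, Cui, Chen and Ho [1] give distributed schedulers for the primary interference model [4] that support a fraction $1/\min\{K,\kappa\}$ of $\Lambda$. Here $K$ is the largest number of nodes in a hyperarc and $\kappa$ is the largest number of terminals in a session.

Such a guarantee leaves open how $\Lambda$ compares with the region $\mathcal C$ that the same hyperarcs support under unrestricted coding. When links are symmetric, there are reasons to expect the two regions to be close. In undirected wired networks, coding improves on routing by at most a factor $O(\log n)$ [5]. Moreover, under primary interference a node receives one packet at a time, which limits the side information it can collect by overhearing.

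In this paper we show that the two regions can be polynomially far apart, and we find the exponent. Let $\Gamma^*(n)$ be the largest factor by which $\mathcal C$ exceeds $\Lambda$ in a symmetric network with at most $n$ nodes. For all large $n$,

$$\sqrt n\; e^{-\sqrt{2\ln n\,\ln\ln n}}\;\le\;\Gamma^*(n)\;\le\;O(\sqrt n\,\log n). \tag{1}$$

In our construction, a small set of relays broadcast the symbols of a Reed–Muller codeword, and each sink decodes its own message from a few of them. One broadcast then serves $n^{1/2-o(1)}$ sessions at once. The code needs only a fixed four-slot schedule. On these networks even exact maximum weighted hypergraph matching, if used with intra-session coding, attains only a fraction $\min\{K,\kappa\}^{-1+o(1)}$ of the achievable common rate. Coding across a bounded number of sessions does not change the exponent.

We complement the construction with an upper bound of $O(\min\{K,\kappa,\sqrt n\}\log n)$ for all symmetric networks. The bound improves to $O(\log n)$ in the Euclidean path-loss model simulated in [1]. We also show that, with unit rates, every gain above polylogarithmic comes from a storage code with prescribed recovery sets.

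Section II reviews earlier work and Section III defines the model. The construction is given in Section IV and the upper bounds in Section V. Section VI identifies the source of the gain, and Section VII concludes.

## II. Related Work

The capacity of a single multicast session was found in [6]. Flow formulations on wireless hypergraphs appear in [1]–[3], and recent work studies the single-session capacity under primary interference [7]. Tractable inter-session schemes combine overheard packets [8] or pairs of sessions [9]. In directed networks the coding gain can be linear in the network size (see the discussion in [5]), so symmetry is what makes an upper bound such as (1) possible.

For undirected wired networks, coding is now known to beat routing for multiple unicasts [10], with a worst-case gap of $\Theta(\log k)$ for $k$ pairs [11]. The work closest to ours is that of Braverman and He [5]. They prove the $O(\log n)$ bound for multiple multicasts, and they obtain a gap of $\Omega(\log k)$ for $k$ sessions from locally decodable codes. The idea of giving each code symbol to a relay and each recovery set to a sink is theirs. In their setting the sinks of a session must be kept far apart, which costs all but a logarithmic gain. With broadcast relays no such separation is needed. Our construction must instead encode and decode using nodes that receive one packet at a time.

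Constant bounds on the coding gain in several Euclidean wireless models are given in [12]–[14]. Goseling *et al.* [15] show an energy gain of order $\sqrt d$ for unicasts in $d$ dimensions. For network-wide broadcast with node capacities, the gap to routing is $\Theta(\log n)$ [16]. We are not aware of an earlier gain that is polynomial in $n$ for symmetric links.

Our upper bounds use embeddings into lines [17], [18] and trees [19]. The use of line embeddings for node capacities follows [20], and the bound in terms of $K$ adapts the wired bound of [5]. A $\sqrt n$ threshold is also known for oblivious routing with node capacities [21], a problem that involves no coding.

## III. Preliminaries

### A. Network Model

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal N$ of $n\ge2$ nodes. Each edge has a rate $r_{ij}=r_{ji}>0$. The network is *unit-rate* if all these rates equal one.

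For each node $i$ and each nonempty set $J$ of its neighbors there is a lossless hyperarc $(i,J)$. Its rate is $r_{iJ}=\min_{j\in J}r_{ij}$ and its node set is $V_{iJ}=\{i\}\cup J$. A hyperarc with $|J|=1$ is a *link*. Put $K=\max|V_{iJ}|$.

Under primary interference, the hyperarcs active at any time have disjoint node sets, i.e., they form a *hypergraph matching*. Let $\mathcal P$ be the convex hull of the incidence vectors of these matchings. For node weights $y$ write $y(S)=\sum_{v\in S}y_v$. Every $\alpha\in\mathcal P$ satisfies

$$\sum_{(i,J)}\alpha_{iJ}\,y(V_{iJ})\le y(\mathcal N)\qquad\text{for all }y\ge0. \tag{2}$$

### B. Network Coding

Each session $m$ in a finite set $\mathcal M$ has a source $s_m$, a nonempty sink set $\mathcal T_m\not\ni s_m$ and a rate $x_m$. Put $D_m=\{s_m\}\cup\mathcal T_m$ and $\kappa=\max_m|D_m|$.

*Definition 1* (**intra-session region** [1]): A vector $x\ge 0$ belongs to $\Lambda$ if there are $\alpha\in\mathcal P$ and $f^m_{iJ}\ge0$ such that

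$$\sum_m f^m_{iJ}\le\alpha_{iJ}r_{iJ},$$

and, for every $m$ and $t\in\mathcal T_m$, there is a flow $\{g^{mt}_{iJj}\}$ of value $x_m$ from $s_m$ to $t$ with $\sum_{j\in J}g^{mt}_{iJj}\le f^m_{iJ}$. The region obtained by using only links is denoted $\Lambda_0$.

*Definition 2* (**capacity region**): A code of duration $T$ is a finite sequence of slots of total length $T$. Each slot has a hypergraph matching that is fixed independently of the messages. In a slot of length $\delta$, an active hyperarc $(i,J)$ carries a word from an alphabet of size at most $2^{\delta r_{iJ}}$. The word may be any function of the messages originating at $i$ and the words that $i$ has already received.

The messages $W_m$ are independent and uniform on sets of size $\lceil2^{x_mT}\rceil$. The region $\mathcal C$ is the closure of the set of $x$ for which all sinks can decode with error probability tending to zero as $T\to\infty$. The region obtained by using only links is denoted $\mathcal C_0$.

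Thus $\mathcal C$ is the capacity region of the hyperarc model; physical-layer cooperation is not considered. The *gain* of a network with its sessions is

$$\Gamma=\inf\{\gamma:\ \mathcal C\subseteq\gamma\Lambda\},$$

and $\Gamma^*(n)$ is its supremum over networks with at most $n$ nodes.

A session with several sources, as allowed in [1], can be split into one session per source. This preserves $\mathcal C$ and can only shrink $\Lambda$, so the upper bounds of Section V still apply, with sessions counted after splitting. In our lower bounds the sink sets are pairwise disjoint.

We will need the standard cut-set bound.

*Proposition 1:* For each $x\in\mathcal C$ there is $\alpha\in\mathcal P$ such that, for all $U\subseteq\mathcal N$,

$$\sum_{m:\ s_m\notin U,\ \mathcal T_m\cap U\ne\emptyset}x_m\ \le\sum_{(i,J):\ i\notin U,\ J\cap U\neq\emptyset}\alpha_{iJ}r_{iJ}. \tag{3}$$

*Proof:* Take a code of duration $T$, and let $\alpha_{iJ}$ be the fraction of time for which $(i,J)$ is active. Condition on all messages not counted on the left of (3), which include those originating in $U$. By induction on the slots, the words entering $U$ then determine everything known in $U$. Fano's inequality gives (3) up to a term that vanishes as $T\to\infty$. Compactness of $\mathcal P$ lets us pass to the limit and to the closure. □

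## IV. Networks with Polynomial Gain

### A. From Codes to Networks

*Definition 3* (**availability**): An $(N,k,\tau)$ code over a finite field $\mathbb F$ is a linear map from $(\xi_1,\dots,\xi_k)$ to the $N$ symbols $\sum_m\eta_{mi}\xi_m$, $i=1,\dots,N$, with the following property. For each $m$ there are $\tau$ pairwise disjoint *recovery sets* $R\subseteq\{1,\dots,N\}$ such that $\xi_m$ is a linear function of the symbols indexed by $R$.

Given such a code, we build a unit-rate network with $k$ sessions from three parts.

- *Encoder.* The nodes $u_{m,i}$, for $1\le m\le k$ and $1\le i\le N$, form a $k\times N$ grid graph. The source of session $m$ is $u_{m,1}$.
- *Relays.* For each $i$, a relay $b_i$ is joined to $u_{k,i}$, extending column $i$.
- *Decoders.* For each $m$ and each of its $\tau$ recovery sets $R$, new nodes $c_{m,i}$, $i\in R$, form a path. Node $c_{m,i}$ is also joined to $b_i$. The last node of the path is a sink of session $m$.

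This network has

$$n\le(2k+1)N,\qquad K\le\max\{k+2,5\},\qquad\kappa=\tau+1. \tag{4}$$

Call a network code *$q$-limited* if each word is divided into packets of fixed lengths, and each packet is a function of a fixed set of at most $q$ messages.

*Proposition 2:* In this network $(\frac14,\dots,\frac14)\in\mathcal C$. Every $x\in\Lambda$ satisfies $\sum_mx_m\le N/\tau$, and every $x$ achievable by $q$-limited codes satisfies $\sum_m x_m\le qN/\tau$. In particular,

$$\Gamma\ge\frac{k\tau}{4N}. \tag{5}$$

*Proof:* Consider one symbol $\xi_m$ from each session. The symbol $\xi_m$ is forwarded along row $m$. Node $u_{m,i}$ adds $\eta_{mi}\xi_m$ to the partial sum arriving along column $i$ and passes the result on. Hence $b_i$ receives the $i$th code symbol, which it broadcasts to all its decoder neighbors. Each decoder path accumulates its decoding combination in the same way, so its sink obtains $\xi_m$.

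These transmissions fit into four matchings:

1. the odd-numbered links of all rows, and all relay broadcasts;
2. the even-numbered links of all rows;
3. the odd-numbered links of all extended columns and all decoder paths;
4. the even-numbered links of all extended columns and all decoder paths.

Repeat this frame with slots of length $\log_2|\mathbb F|$. The transmissions form an acyclic directed graph, so successive symbols can be pipelined. After a fixed delay every sink decodes one symbol per frame, without error. This gives rate $1/4$.

Now let $x\in\Lambda$ and put $z_{mi}=\sum_Jf^m_{b_iJ}$. A relay uses at most one hyperarc at a time, so $\sum_mz_{mi}\le1$. The decoder path of $(m,R)$ contains no source, and its only outside neighbors are the relays $b_i$, $i\in R$. The flow to its sink therefore gives

$$x_m\le\sum_{i\in R}z_{mi}. \tag{6}$$

Summing over the $\tau$ disjoint recovery sets, and then over $m$, yields $\tau\sum_mx_m\le N$.

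For a $q$-limited code, let $z_{mi}T$ be the total length in bits of the packets sent by $b_i$ that involve $W_m$. Then $\sum_mz_{mi}\le q$. Given the other messages, all packets not involving $W_m$ are constant. Fano's inequality thus gives (6) up to a vanishing term, and the same summation applies. □

### B. Choice of the Code

We use the classical decoding of Reed–Muller codes along lines, see, e.g., [22].

*Theorem 1:* For every sufficiently large real $B$ there is a unit-rate network with $n\le B^2$ and $K,\kappa,|\mathcal M|\le B$ such that

$$\Gamma\ \ge\ \gamma_B:=B\,e^{-2\sqrt{\ln B\,\ln\ln B}}.$$

In this network a linear code gives all sessions rate $1/4$, while $q$-limited codes cannot give them a common rate above $q/(4\gamma_B)$.

*Proof:* Let $p\ge3$ be prime and $\nu\ge1$. Evaluate the polynomials in $\nu$ variables of total degree at most $p-2$ at all $N=p^\nu$ points of $\mathbb F_p^\nu$. Evaluation is injective because every individual degree is below $p$. The resulting code has dimension

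$$k=\binom{p-2+\nu}{\nu}\ge\Big(\frac{p-1}{\nu}\Big)^{\nu}\ge\frac N{(2\nu)^\nu}.$$

Choose $k$ points whose values determine the polynomial, and let these values be $\xi_1,\dots,\xi_k$.

On any line, the polynomial restricts to a univariate polynomial of degree at most $p-2$. Its value at one point of the line is therefore a linear function of its values at the other $p-1$ points. Distinct lines through a point meet nowhere else. We thus have an $(N,k,\tau)$ code with $\tau=(N-1)/(p-1)\ge N/p$.

Put $L=\ln B$, $\nu=\lceil\sqrt{L/\ln L}\,\rceil$ and $z=(B/2)^{1/\nu}$. As $z\to\infty$, Bertrand's postulate gives a prime $p\ge3$ in $[z/2,z]$. Then $B/2^{\nu+1}\le N\le B/2$. Since $k,\tau\le N$, the size bounds follow from (4). Moreover,

$$\frac{k\tau}{4N}\ge\frac{N}{4p(2\nu)^\nu}\ge\frac{B}{8p(4\nu)^\nu}.$$

Here $\ln p\le L/\nu\le\sqrt{L\ln L}$ and $\nu\ln(4\nu)=(\frac12+o(1))\sqrt{L\ln L}$. Hence $k\tau/(4N)\ge\gamma_B$ for large $B$, and Proposition 2 completes the proof. □

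Taking $B=\sqrt n$ gives the lower bound in (1). If $n$ is unrestricted, the gain can be linear in each of the other parameters.

*Proposition 3:* For each $k\ge3$ there is a unit-rate network with $|\mathcal M|=k$, $K\le k+2$ and $\Gamma\ge k/8$. For each $\tau\ge2$ there is one with $\kappa=\tau+1$ and $\Gamma\ge\tau/8$.

*Proof:* For the first claim use the Hadamard code, with symbols $\langle\xi,v\rangle$ for $v\in\mathbb F_2^k$. The pairs $\{v,v+e_m\}$ are $N/2$ disjoint recovery sets for $\xi_m$.

For the second, index $k=\tau^{\tau-1}$ message symbols by $\{1,\dots,\tau\}^{\tau-1}$. Store these symbols and the sum along each axis-parallel line, so that $N\le2k$. A symbol is recovered from itself, or from the sum and the other symbols of any of the $\tau-1$ lines through it. In both cases apply (5). □

*Remark:* The separation persists if a reception also fails whenever a second neighbor of the receiver transmits. Serve the encoder links, the relay broadcasts and the decoder links in separate phases. Each decoder node has exactly one relay neighbor, and the other two phases run in induced subgraphs of degree at most four. A frame of constant length therefore suffices, while the converse in Proposition 2 still applies.

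## V. Upper Bounds on the Gain

In this section the symmetric rates $r_{ij}$ are arbitrary.

### A. Problem Formulation

A *route* for session $m$ is a set $F$ of hyperarcs through which every sink can be reached from $s_m$. Its load at node $v$ is

$$\ell_v(F)=\sum_{(i,J)\in F:\ v\in V_{iJ}}\frac1{r_{iJ}}.$$

For node prices $y$, let $\mathrm{cost}_y(m)$ be the minimum of $\sum_vy_v\ell_v(F)$ over all routes. Let $\mathrm{cost}^0_y(m)$ be the minimum over routes made of links. The following proposition uses an Aloha-type schedule to reduce the problem to an inequality on prices.

*Proposition 4:* Let $\gamma>0$. If $\sum_mx_m\,\mathrm{cost}_y(m)\le\gamma\,y(\mathcal N)$ for all $y>0$, then $x\in4\gamma\Lambda$. The same holds for $\mathrm{cost}^0_y$ and $\Lambda_0$.

*Proof:* By continuity and the minimax theorem, there are random routes $F_m$ with $\sum_mx_mE\{\ell_v(F_m)\}\le\gamma$ for every $v$. Put

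$$\beta_{iJ}=\frac1{2\gamma r_{iJ}}\sum_mx_m\Pr\{(i,J)\in F_m\}.$$

The sum of $\beta$ over the hyperarcs containing any given node is at most $1/2$.

Independently, let each node $i$ pick at most one outgoing hyperarc, picking $(i,J)$ with probability $\beta_{iJ}$. Retain $j\in J$ if $j$ belongs to no other picked hyperarc, and let $J'$ be the retained set. The hyperarcs $(i,J')$ with $J'\neq\emptyset$ form a matching, and $r_{iJ'}\ge r_{iJ}$. Given that $(i,J)$ is picked, each $j\in J$ is retained with probability at least $1/2$, by the union bound.

When $(i,J)$ is picked, divide rate $r_{iJ}$ on $(i,J')$ among the pairs $(m,F)$ with $(i,J)\in F$, in proportion to $x_m\Pr\{F_m=F\}$. The share of $(m,F)$ reaches each $j\in J$ at mean rate at least $x_m\Pr\{F_m=F\}/(4\gamma)$.

For a sink $t$, send this amount along a simple path in $F$ from $s_m$ to $t$. Distinct hops of the path have distinct start nodes, so no share is used twice for the same sink. Summing over $F$ gives the flows of Definition 1 for $x/(4\gamma)$. If the routes contain only links, so does the schedule. □

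### B. Metric Inequalities

For a metric $d$ on $\mathcal N$ and $S\subseteq\mathcal N$, let $\mathrm{diam}_d(S)$ be the diameter of $S$. Let $\mathrm{mst}_d(S)$ be the weight of a minimum spanning tree of $S$. We use two known facts, valid for every $n$-point metric with some $\lambda=O(\log n)$.

- There is a random 1-Lipschitz map $\varphi:\mathcal N\to\mathbb R$ with $E|\varphi(u)-\varphi(v)|\ge d(u,v)/\lambda$ for all $u,v$ [17], [18].
- There is a random edge-weighted tree $\Theta$, whose vertices include $\mathcal N$, such that $d_\Theta\ge d$ always and $E\{d_\Theta(u,v)\}\le(\lambda/2)\,d(u,v)$ for all $u,v$ [19].

*Proposition 5:* If $x$ and $\alpha$ satisfy (3), then for every metric $d$,

$$\sum_mx_m\,\mathrm{diam}_d(D_m)\le\lambda\sum_{(i,J)}\alpha_{iJ}r_{iJ}\,\mathrm{diam}_d(V_{iJ}), \tag{7}$$

$$\sum_mx_m\,\mathrm{mst}_d(D_m)\le\lambda\sum_{(i,J)}\alpha_{iJ}r_{iJ}\,\mathrm{mst}_d(V_{iJ}). \tag{8}$$

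*Proof:* Say that $U$ *splits* $S$ if $S$ meets both $U$ and its complement. Adding (3) for $U$ and for its complement gives

$$\sum_{m:\ U\text{ splits }D_m}x_m\le\sum_{(i,J):\ U\text{ splits }V_{iJ}}\alpha_{iJ}r_{iJ}. \tag{9}$$

Integrate (9) over the level sets $U=\{\varphi\le\theta\}$. A set $S$ is split on an interval of length $\max_S\varphi-\min_S\varphi$. This length is at most $\mathrm{diam}_d(S)$, and its mean is at least $\mathrm{diam}_d(S)/\lambda$. This proves (7).

Next sum (9) over the cuts defined by the edges of $\Theta$, weighted by edge length. The cuts splitting $S$ have total weight $w_\Theta(S)$, the weight of the smallest subtree containing $S$. An Euler tour of that subtree shows that $\mathrm{mst}_d(S)\le2w_\Theta(S)$. Mapping a minimum spanning tree of $S$ to paths in $\Theta$ shows that $E\{w_\Theta(S)\}\le(\lambda/2)\,\mathrm{mst}_d(S)$. This proves (8). □

### C. General Networks

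For $y>0$, let $d_y$ be the shortest-path metric of $\mathcal G$ with edge lengths $(y_i+y_j)/r_{ij}$. Let $d_1$ be this metric for $y\equiv1$. Write

$$Y=y(\mathcal N),\qquad\Delta_m=\mathrm{diam}_{d_y}(D_m),\qquad E_m=\mathrm{mst}_{d_1}(D_m).$$

Because rates are symmetric, any subtree of $\mathcal G$ containing $D_m$ can be oriented away from $s_m$. Hence

$$\mathrm{cost}^0_y(m)\le\mathrm{mst}_{d_y}(D_m)\le(\kappa-1)\Delta_m. \tag{10}$$

Broadcast gives a further estimate, which is the origin of the square root.

*Proposition 6:* $\mathrm{cost}_y(m)\le2\sqrt{Y\Delta_mE_m}$.

*Proof:* There is a subtree $Q$ of $\mathcal G$ containing $D_m$ with $\sum_{e\in Q}1/r_e\le E_m/2$. Fix $\theta>0$ and delete the edges of $Q$ with $1/r_e>\theta$. At most $E_m/(2\theta)$ edges are deleted, so at most that many of the resulting components miss $s_m$.

For each such component that contains a sink, choose one of its sinks as root. Reach this root from $s_m$ by links along a shortest $d_y$-path, at cost at most $\Delta_m$. Root the component of $s_m$ at $s_m$.

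In every rooted component, let each non-leaf node broadcast to its children on one hyperarc. These hyperarcs have rate at least $1/\theta$, and each node lies in at most two of them. We obtain a route of cost at most

$$\frac{\Delta_mE_m}{2\theta}+2\theta Y.$$

Take $\theta=\frac12\sqrt{\Delta_mE_m/Y}$. □

*Theorem 2:* Every network with symmetric rates satisfies

$$\mathcal C\subseteq O(\min\{K,\kappa\}\log n)\,\Lambda_0,\qquad\mathcal C\subseteq O(\sqrt n\log n)\,\Lambda,\qquad\mathcal C\subseteq|\mathcal M|\,\Lambda,$$

with absolute implied constants. In particular, $\Gamma=O(\min\{K,\kappa,\sqrt n\}\log n)$.

*Proof:* Fix $x\in\mathcal C$, the vector $\alpha$ of Proposition 1, and $y>0$. The star from $i$ to $J$ has all its rates at least $r_{iJ}$. Therefore

$$
\begin{aligned}
r_{iJ}\,\mathrm{mst}_{d_y}(V_{iJ})&\le(K-1)\,y(V_{iJ}),\\
r_{iJ}\,\mathrm{diam}_{d_y}(V_{iJ})&\le2\,y(V_{iJ}),\\
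r_{iJ}\,\mathrm{mst}_{d_1}(V_{iJ})&\le2\,|V_{iJ}|.
\end{aligned}
$$

Substituting into (7) and (8), and using (2), gives

$$\sum_mx_m\,\mathrm{mst}_{d_y}(D_m)\le\lambda(K-1)Y, \tag{11}$$

$$\sum_mx_m\Delta_m\le2\lambda Y,\qquad\sum_mx_mE_m\le2\lambda n. \tag{12}$$

By (10)–(12) and Proposition 4, $x\in4\lambda\min\{K-1,\,2(\kappa-1)\}\,\Lambda_0$.

Next, Proposition 6, the Cauchy–Schwarz inequality and (12) give

$$\sum_mx_m\,\mathrm{cost}_y(m)\le2\sqrt{Y\sum_mx_m\Delta_m\sum_mx_mE_m}\le4\lambda\sqrt n\,Y.$$

Proposition 4 yields $x\in16\lambda\sqrt n\,\Lambda$.

Finally, by (3) and the max-flow min-cut theorem, $\Lambda$ supports each session alone at rate $x_m$. Time sharing gives $x\in|\mathcal M|\Lambda$. □

Theorems 1 and 2 together prove (1). The networks of Theorem 1 meet the bounds in $K$, $\kappa$, $\sqrt n$ and $|\mathcal M|$ simultaneously, up to factors $B^{o(1)}$.

### D. Networks with Logarithmic Gain

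The second part of the next theorem replaces a Euclidean broadcast by point-to-point transmissions, in the spirit of [14].

*Theorem 3:* (a) Every network with symmetric rates satisfies $\mathcal C_0\subseteq O(\log n)\,\Lambda_0$.

(b) Suppose the nodes are distinct points in the plane, $r_{ij}$ is a common nonincreasing function of the distance between $i$ and $j$, and the edges are the pairs with $r_{ij}>0$. Then $\mathcal C\subseteq O(\log n)\,\Lambda_0$.

*Proof:* In case (a), $\alpha$ is supported on links, so (11) holds with $1$ in place of $K-1$.

In case (b), take a Euclidean minimum spanning tree of $V_{iJ}$. Edges sharing an endpoint form an angle of at least $60^\circ$, so its degree is at most six. It also minimizes the longest edge among spanning trees. Comparison with the star at $i$ shows that all its edges have rate at least $r_{iJ}$. Thus $r_{iJ}\,\mathrm{mst}_{d_y}(V_{iJ})\le6\,y(V_{iJ})$, and (11) holds with $6$ in place of $K-1$.

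In both cases apply (10) and Proposition 4. □

*Remark:* Back-pressure with locally greedy link matching supports the interior of $\frac12\Lambda_0$; this is [1, Theorem 5] restricted to links. That distributed design therefore supports a fraction $\Omega(1/(\min\{K,\kappa\}\log n))$ of $\mathcal C$ itself, and a fraction $\Omega(1/\log n)$ under the assumptions of Theorem 3(b). By Theorem 1, no intra-session design can improve the exponent in the first guarantee, whatever its scheduler.

## VI. The Source of the Gain

Section IV turned a storage code into a network. For unit-rate networks we now go in the opposite direction.

Fix $X\subseteq\mathcal N$. Each sink $t$ of session $m$ contributes at most one set to a family $\mathcal R_m(X)$:

- If $t\in X$, it contributes $\{t\}$.
- If $t$ lies in a component $U$ of $\mathcal G-X$ with $s_m\notin U$, it contributes the set of nodes of $X$ adjacent to $U$.

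Let $\sigma(X,x)$ be the least $\sigma\ge0$ for which there are $z_{mv}\ge0$ with

$$\sum_{v\in R}z_{mv}\ge x_m\quad(R\in\mathcal R_m(X)),\qquad\sum_mz_{mv}\le\sigma\quad(v\in X). \tag{13}$$

This is the storage per node, per unit of time, that is needed if the messages are encoded separately and $W_m$ must be recoverable from every set in $\mathcal R_m(X)$. Put $\sigma(x)=\max_X\sigma(X,x)$.

*Theorem 4:* The following hold in every unit-rate network.

(a) Given a code of duration $T$, let $Z_v$ be the record of all words sent or received by $v$. Each record has at most $T$ bits. For every $X$ and every $R\in\mathcal R_m(X)$, the message $W_m$ can be recovered from $(Z_v)_{v\in R}$ with error probability at most that of the code.

(b) For every $x\ge0$,

$$\sigma(x)\le\inf\{\gamma>0:\ x\in\gamma\Lambda\}\le O(\log^3n)\,\sigma(x).$$

Consequently, $\Gamma$ is within a factor $O(\log^3n)$ of $\sup_{x\in\mathcal C}\sigma(x)$.

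By part (a), this supremum is the largest factor that the records of a network code save over separate storage.

*Proof:* (a) A node takes part in at most one hyperarc at a time, which bounds the size of $Z_v$. Let $U$ be the component that defines $R$, or $U=\{t\}$ if $t\in X$. The records $(Z_v)_{v\in R}$ contain the transcript $\Pi$ of all words exchanged between $U$ and its complement.

The inputs that produce a given transcript of a deterministic two-party protocol form a product set. Hence, given $\Pi$, the messages originating in $U$ are independent of $W_m$. A decoder can resample those messages from their conditional distribution and simulate $U$. Its error probability equals that of the sink.

(b) If $x/\gamma\in\Lambda$ with flows $f$, then $z_{mv}=\gamma\sum_{(i,J):\,v\in V_{iJ}}f^m_{iJ}$ satisfies (13) with $\sigma=\gamma$. This is the left inequality.

For the right inequality we use Proposition 4. Scale the given prices to sum to $n$, and then add one to each; the addition can only increase costs. It thus suffices to show that

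$$\sum_mx_m\,\mathrm{cost}_y(m)=O(\sigma(x)\,n\log^3n) \tag{14}$$

whenever $y\ge1$ and $y(\mathcal N)=2n$. Below, the weight of a path is the total price of its nodes.

*Step 1: Separators.* Let $H=\lceil\log_2(2n)\rceil$. For $0\le h\le H$ we find $X_h$ with

$$|X_h|\le8n\ln(2n)/2^h, \tag{15}$$

such that any two nodes in one component of $\mathcal G-X_h$ are joined in $\mathcal G$ by a path of weight at most $2^h$. Take $X_0=X_1=\mathcal N$ and $X_H=\emptyset$. For the other values we use region growing [23], with $\rho=2^h\ge4$.

Pick a node $u$ of the remaining graph. Let $\delta(v)$ be the least weight of a path from $u$ to $v$ in that graph, not counting $v$. Define

$$
\begin{aligned}
I(s)&=\{v:\ \delta(v)+y_v\le s\},\\
S(s)&=\{v:\ \delta(v)\le s<\delta(v)+y_v\},
\end{aligned}
$$

and $\mu(s)=\int_0^s|S(s')|\,ds'$. Then $\mu(1)\ge1$ and $\mu(s)\le y(I(s)\cup S(s))\le2n$. The interval $[1,\rho/2]$ has length at least $\rho/4$. It therefore contains some $s$ with

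$$|S(s)|\le4\ln(2n)\,\mu(s)/\rho,$$

since otherwise $\ln\mu$ would grow by more than $\ln(2n)$.

Add $S(s)$ to $X_h$, remove $I(s)\cup S(s)$, and repeat. Every remaining neighbor of $I(s)$ lies in $S(s)$, and any two nodes of $I(s)$ are joined through $u$ with weight at most $\rho$. The removed sets are disjoint, so summing gives (15).

*Step 2: Hitting sets.* Give $v\in X_h$ the weight $y^h_v=y_v+2^h$. By (15), $y^h(X_h)=O(n\log n)$. Take a solution $z$ of (13) for $X_h$ with $\sigma=\sigma(x)$.

For $x_m>0$, the vector $(z_{mv}/x_m)_v$ fractionally hits the at most $n$ sets of $\mathcal R_m(X_h)$. By the greedy set cover bound [24], some $A_{mh}\subseteq X_h$ meets all these sets and has $y^h$-weight at most $1+\ln n$ times that of the fractional solution. Hence

$$\sum_mx_m\,y^h(A_{mh})\le(1+\ln n)\,\sigma(x)\,y^h(X_h)=O(\sigma(x)\,n\log^2n). \tag{16}$$

*Step 3: Routes.* Fix $m$ with $x_m>0$. Initially select all its sinks and call them active. Note that $\mathcal T_m\subseteq A_{m0}$. In round $h=1,\dots,H$, treat each active sink $t$ as follows.

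- If $t$ and $s_m$ lie in one component of $\mathcal G-X_h$, select a path of weight at most $2^h$ between them and deactivate $t$.
- Otherwise choose $v\in A_{mh}$ in the set contributed by $t$. Select $v$ and, if $v\ne t$, a path of weight at most $2^h$ from $t$ to a neighbor of $v$.

Among the sinks that chose the same $v$, keep only one active. Throughout, each sink is connected through selected nodes to $s_m$ or to an active sink. After round $h$ at most $|A_{mh}|$ sinks are active, and after round $H$ none is.

Round $h$ adds weight at most $2^h|A_{m,h-1}|+y(A_{mh})$. The selected set is therefore connected, contains $D_m$, and has weight at most $2\sum_hy^h(A_{mh})$. Broadcasting along a spanning tree of this set loads each of its nodes by at most two. Thus

$$\mathrm{cost}_y(m)\le4\sum_{h=0}^Hy^h(A_{mh}).$$

Summing (16) over $h$ proves (14). □

## VII. Conclusion

In symmetric wireless networks with broadcast and primary interference, restricting coding to individual sessions can lose a factor $n^{1/2\pm o(1)}$ of the throughput, and no more. On the networks that attain this loss, better scheduling cannot recover it, and approaching capacity requires packets that mix $n^{1/2-o(1)}$ sessions. Without broadcast, or with distance-determined rates in the plane, the loss is at most logarithmic.

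The lower bound is asymptotic and worst-case. For example, $p=11$ and $\nu=3$ certify a gain above five, but use more than half a million nodes. The two sides of (1) also differ by a subpolynomial factor. By Proposition 2, a family of $(N,k,\tau)$ codes with both $N/k$ and $N/\tau$ polylogarithmic in $N$ would make this factor polylogarithmic at the corresponding network sizes.
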